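# What Graph Projection Loses in Hypergraphs with Hyperlink Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergraph is often reduced to the weighted graph of its pairwise co-occurrence counts. We ask when this reduction destroys the node embeddings of the hyperlink random-effects model. We study sparse hypergraphs whose embeddings fill a region of the latent space, and we leave the random-effect distribution unspecified apart from an exponential moment. We first show that the limiting graph loses at most the third-moment tensor of the random effect. We then determine, in every latent dimension, exactly when a loss occurs. The graph identifies the embeddings and the whole random-effect distribution unless some block of the random effect is conditionally Gaussian, Poisson, binomial, negative binomial, gamma, hyperbolic secant or Wishart, with a convolution parameter that is affine in the other coordinates. In each of these cases a nonlinear distortion of the embeddings gives the same limiting graph. For generic $K$-component effects in $\mathbb R^d$, identifiability holds exactly when $K\ge d+2$ in the categorical case and $K\ge d+1$ in the Gaussian mixture case. Outside the exceptional class, a least-squares fit to the observed graph is consistent, even when hyperlinks have bounded mean size.

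## 1 Introduction

Hypergraphs describe data in which each observation is a set of entities, such as the diagnoses of a patient or the ingredients of a recipe. Li, Wu, Xu and Zhu (2026) model such data by giving each node an embedding and each hyperlink an unobserved random effect. They fit categorical, Gaussian mixture and score-based distributions for this effect. They work with whole hyperlinks, noting that the common alternative, projection onto a weighted graph, can discard information.

This raises a question about their model: *for which random-effect distributions does the projected graph still determine the node embeddings?* The graph records only pairs, while the random-effect distribution is an infinite-dimensional unknown. A change in that distribution might be offset by bending the embeddings.

This does happen for the most familiar choice. In a sparse hypergraph, a Gaussian effect with embeddings $z_i$ gives the same limiting graph as a standardized Poisson effect with embeddings $s^{-1}\log(1+sz_i)$. We show that such coincidences are rare, and we find every distribution that admits one.

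### 1.1 Related work

**Projecting hypergraphs onto graphs.** Ke, Shi and Xia (2019) discuss the cost of projection in community detection. Bresler et al. (2025) study recovery of a random hypergraph from its projection, and LaRock and Lambiotte (2025) study hypergraphs that share a projection. Our target is a continuous embedding together with an unknown mixing distribution.

**Co-occurrence embeddings.** In a log-linear model with an isotropic latent variable, Arora et al. (2016) show that pointwise mutual information is approximately a scaled inner product of embeddings. There the latent distribution is specified in advance. To our knowledge, the distributions for which pairwise information suffices without such a specification have not been characterized.

**Flexible latent distributions.** With finitely many binary responses and a free latent distribution, exact identifiability can fail even when the full joint law is known (Haberman, 2005; Cui and Xu, 2026). As in Douglas (2001), we therefore let the number of responses grow. Unlike that work, we use only margins of orders one and two.

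**Exponential families.** The six scalar laws in our list are those of Meixner (1934) and Morris (1982). Casalis (1991, 1996) used Jordan and Lie algebras to study their multivariate analogues, and Pommeret (1996) related quadratic variance functions to orthogonality. Our conditional structure is a cut in the sense of Barndorff-Nielsen and Koudou (1995); see also Consonni and Veronese (2001). We draw on these ideas, but we assume nothing about the variance function, and an exceptional distribution need not have a quadratic one. Our use of mean coordinates parallels the canonical coordinates of Calabi (1953).

### 1.2 Contribution and organization of the paper

We make three contributions. First, we describe what projection always preserves (Theorem 2.1). Second, we give a necessary and sufficient condition for identifiability from the limiting graph (Theorem 2.3). Third, we apply this condition to the three random-effect specifications and give a consistent estimator based on the graph alone.

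Section 2 sets up the problem and states the main theorems. Section 3 treats the three specifications and estimation. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Graph Projection under Hyperlink Random Effects

We observe hyperlinks $e_1,\dots,e_m\subseteq[n]$. Node $i$ has an embedding $z_i\in\mathbb R^d$ and a degree parameter $\alpha_i$. The random effects $f_1,\dots,f_m$ are independent with law $P$. Given them, nodes enter hyperlinks independently, with
$$
\mathbb P(i\in e_j\mid f_j)=\sigma(f_j^\top z_i+\alpha_i),\qquad \sigma(t)=\frac{e^t}{1+e^t}.
$$
The *projected graph* consists of the degrees $N_i=\#\{j:i\in e_j\}$ and the edge weights $N_{ii'}=\#\{j:i,i'\in e_j\}$. The dimension $d$ is fixed throughout.

Call $P$ *normalized* if it has mean zero and covariance $I_d$, and if $\Lambda(x)=\log\mathbb E e^{x^\top f}$ is finite near $0$. Let $\Theta$ be the interior of $\{\Lambda<\infty\}$ and put $\mathcal D=\Theta/2$. The map $\mu=\nabla\Lambda$ is an analytic diffeomorphism of $\Theta$ onto its image. The variance function $V$ is defined by $V(\mu(x))=\nabla^2\Lambda(x)$. We write $S=\mathbb E f^{\otimes3}$. For a symmetric 3-tensor $T$, the matrix $T(\xi,\cdot,\cdot)$ is denoted by $T_\xi$.

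**The sparse limit.** Following Wu, Xu and Zhu (2024), we let $\alpha_i=\log\rho+O(1)$ with $\rho\to0$. A typical hyperlink then contains a vanishing fraction of the nodes. Put $p_i=\mathbb P(i\in e_1)$ and $p_{ii'}=\mathbb P(i,i'\in e_1)$. For $i\ne i'$ and $z_i,z_{i'}\in\mathcal D$, dominated convergence gives
$$
p_i\sim e^{\alpha_i+\Lambda(z_i)},\qquad 
\log\frac{p_{ii'}}{p_ip_{i'}}\to\Gamma(z_i,z_{i'}),
$$
where
$$
\Gamma(x,y)=\Lambda(x+y)-\Lambda(x)-\Lambda(y).
$$
The degrees can always be matched by adjusting the $\alpha_i$. What the limiting graph says about $P$ and the embeddings is therefore contained in the numbers $\Gamma(z_i,z_{i'})$.

A *representation* is a normalized $P$ together with a sequence $(z_i)_{i\ge1}$ in a compact subset of $\mathcal D$. It is *rich* if the limit points of $(z_i)$ form a set of positive Lebesgue measure. This holds almost surely when the $z_i$ are sampled independently from a density. Two representations are *graph-equivalent* if
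$$
\Gamma(z_i,z_{i'})=\tilde\Gamma(\tilde z_i,\tilde z_{i'})\qquad\text{for all }i\ne i'.
$$
A *rotation* replaces $f$ by $Of$ and each $z_i$ by $Oz_i$, for an orthogonal matrix $O$. Rotations are always graph-equivalent.

**What projection preserves.** Define the *mean embedding* $u_i=\mu(z_i)$. It is the sparse limit of $\mathbb E(f_1\mid i\in e_1)$.

**Theorem 2.1 (Only skewness can be lost).** *Let $(P,(z_i))$ be rich. Every graph-equivalent representation has a rotation $(\tilde P,(\tilde z_i))$ for which, with $T=\tilde S-S$,*

1. *$\tilde u_i=u_i$ for all $i$;*
2. *$\tilde V(u_i)=V(u_i)+T_{u_i}$ for all $i$;*
3. *if $T=0$, then $\tilde P=P$ and $\tilde z_i=z_i$ for all $i$.*

Thus the mean embeddings are always identified, and the remaining ambiguity is confined to the third moments. We next determine when it is present.

**Exceptional random effects.** A *Meixner exponent* is the solution $\kappa=\kappa_{s,c}$ of
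$$
\kappa''=1+s\kappa'+c(\kappa')^2,\qquad \kappa(0)=\kappa'(0)=0,
$$
for some $s,c\in\mathbb R$. For $\tau>0$, the function $\tau\kappa_{s,c}$ is a cumulant generating function if and only if $c\ge0$, or $c<0$ and $\tau/|c|$ is an integer (Morris, 1982). Up to an affine map, the law is as follows.

| Parameters | Law |
|---|---|
| $c=0$, $s=0$ | Gaussian |
| $c=0$, $s\ne0$ | Poisson |
| $c<0$ | binomial with $-\tau/c$ trials |
| $c>0$, $s^2>4c$ | negative binomial |
| $c>0$, $s^2=4c$ | gamma |
| $c>0$, $s^2<4c$ | generalized hyperbolic secant |

A *Wishart exponent* is a function
$$
\kappa(x)=-p\log\det(a-x)-p\operatorname{tr}x,\qquad p>0,
$$
on a simple Euclidean Jordan algebra with unit $a$ and inner product $p\operatorname{tr}(x\circ y)$; see Faraut and Korányi (1994). The basic example is the algebra of real symmetric matrices, which gives the centered Wishart laws.

**Definition 2.2.** A normalized $P$ is *exceptional* if there are a nonzero subspace $E\subseteq\mathbb R^d$, a vector $b\in E^\perp$, and a Meixner or Wishart exponent $\kappa$ on $E$ with the following property. Writing $f=(f_E,f_\perp)\in E\oplus E^\perp$, almost surely
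$$
\mathbb E\big(e^{x^\top f_E}\mid f_\perp\big)=\exp\{(1+b^\top f_\perp)\,\kappa(x)\}\qquad\text{for all $x\in E$ near }0. \tag{1}
$$

The case $E=\mathbb R^d$ is allowed. If the same conditional structure holds in some other affine coordinates, then centering conditionally and standardizing puts it in the form (1).

**Theorem 2.3 (Identifiability from the projected graph).** *Let $(P,(z_i))$ be rich.*

1. *If $P$ is not exceptional, every graph-equivalent representation is a rotation of $(P,(z_i))$.*
2. *If $P$ is exceptional, there is a graph-equivalent representation whose embeddings are not an affine image of $(z_i)$.*

The criterion depends only on $P$. For $d=1$, identifiability fails for exactly the six laws in the table.

## 3 Identifiability and Estimation for Three Kinds of Random Effects

We now consider the specifications of Li et al. (2026). For score-based effects we treat all normalized laws with full support.

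**Corollary 3.1.** *Let $P$ be normalized.*

1. **Categorical effects.** *Suppose $P$ has $K$ atoms, so that $K\ge d+1$. If $K=d+1$, then $P$ is exceptional. If $K\ge d+2$, no hyperplane contains $d+1$ atoms, and distinct ordered pairs of distinct atoms have distinct differences, then $P$ is not exceptional.*
2. **Gaussian mixture effects.** *Suppose $P=\sum_{k=1}^K\pi_k\mathcal N(m_k,\Sigma)$ with $\pi_k>0$ and $\Sigma\succ0$. Then $P$ is exceptional if and only if the $m_k$ lie in a hyperplane. In either case, a rich representation is identified up to rotation among Gaussian mixtures of this form.*
3. **Score-based effects.** *Suppose $P$ has support $\mathbb R^d$. Then $P$ is exceptional if and only if, for some unit vector $w$, the variable $w^\top f$ is Gaussian or generalized hyperbolic secant and is independent of $f-ww^\top f$.*

Heterogeneity among hyperlinks can therefore create identifiability. With $K\le d$ Gaussian components, embeddings obtained from the graph depend on the parametric assumption. With $d+1$ affinely independent component means, they are identified among all normalized laws.

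**Estimation from the graph.** Fix constants $C$ and $M$. Let $\mathcal P$ be the set of normalized laws with $\mathbb E e^{4C\|f\|}\le M$. Put $Y_{ii'}=mN_{ii'}/(N_iN_{i'})$, with $0/0=0$. Let $(\hat P,\hat z_1,\dots,\hat z_n)$ minimize
$$
\sum_{i\ne i'}\big\{Y_{ii'}-e^{\Gamma_Q(x_i,x_{i'})}\big\}^2\qquad\text{over }Q\in\mathcal P,\ \ \|x_i\|\le C,
$$
where $\Gamma_Q$ is the kernel of $Q$. Let $\hat u_i$ be the fitted mean embeddings.

**Theorem 3.2 (Recovery from the projected graph).** *Suppose $P\in\mathcal P$, $\|z_i\|\le C$ and $|\alpha_i-\log\rho|\le C$. Suppose that the empirical distribution of $z_1,\dots,z_n$ converges weakly to a law whose support has positive Lebesgue measure. Let $n\to\infty$ with*
$$
\rho\to0,\qquad n\rho\ge1,\qquad m/(n\log n)\to\infty .
$$
*Then there are orthogonal matrices $O_n$ with $n^{-1}\sum_i\|O_n\hat u_i-u_i\|^2\to0$ in probability. If $P$ is not exceptional, they can be chosen so that also*
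$$
\frac1n\sum_{i=1}^n\|O_n\hat z_i-z_i\|^2\xrightarrow{\ \mathbb P\ }0,
$$
*and the image of $\hat P$ under $O_n$ converges weakly to $P$ in probability.*

The mean hyperlink size is of order $n\rho$, so it may stay bounded.

## 4 Examples

**Gaussian and Poisson effects.** Let $d=1$ and let the embeddings fill $[-3/2,3/2]$. For $f\sim\mathcal N(0,1)$ we have $\Gamma(x,y)=xy$. For $\tilde f=(X-4)/2$ with $X\sim\text{Poisson}(4)$,
$$
\tilde\Gamma(x,y)=4(e^{x/2}-1)(e^{y/2}-1).
$$
Hence $\tilde z_i=2\log(1+z_i/2)$ gives the same limiting graph. Nodes at $-1$, $0$ and $1.5$ move to about $-1.39$, $0$ and $1.12$. The two representations disagree about which outer node is closer to the middle one.

**Published designs.** Li et al. (2026) simulate effects based on the eight vertices of a box in $\mathbb R^3$. The uniform law on these vertices is exceptional, because it has an independent two-point coordinate. A Gaussian mixture centered at them is not exceptional. Their medical-record analysis selects $K=7$ and $d=6$. At these values every normalized categorical law is exceptional, while a generic Gaussian mixture is not. Their estimators use the full incidence matrix, so these remarks concern only what a sparse projection would retain.

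## 5 Conclusion

In the sparse hyperlink random-effects model, the limiting projected graph always determines the mean embeddings. It determines the node embeddings and the random-effect distribution if and only if that distribution has no conditional Meixner or Wishart block.

The results have several limitations. They require an exponential moment, a known dimension and embeddings that fill a set of positive measure. They do not cover the dense regime. The negative statement concerns limiting co-occurrence probabilities, so it does not rule out procedures that exploit cliques in the realized graph or corrections of relative order $\rho$. Finally, Theorem 3.2 concerns a global minimizer and gives no rate.

## Appendix A. Theoretical Analysis

### A.1 Preliminaries

We repeatedly use the fact that an analytic function on a connected open set is zero if it vanishes on a set of positive measure.

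**Mean coordinates.** By a *germ* we mean a function $\Lambda$, analytic near the origin of a Euclidean space, with $\Lambda(0)=0$, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$. Define $\mu$, $V$ and $\Gamma$ as before, and let $S=\nabla^3\Lambda(0)$. The function $V$ determines the germ, since $\mu^{-1}$ has Jacobian $V^{-1}$. Put
$$
G(\mu(x),\mu(y))=\Gamma(x,y),\qquad V(u)=I+S_u+W(u),
$$
so that $W(u)=O(\|u\|^2)$.

Expanding $\Gamma$ in $y$ and using $\mu^{-1}(v)=v-\frac12S_vv+O(\|v\|^3)$ gives
$$
G(u,v)=u^\top v+\tfrac12v^\top W(u)v+O(\|v\|^3). \tag{2}
$$
The identity $\nabla_x\Gamma-\nabla_y\Gamma=\mu(y)-\mu(x)$ becomes
$$
V(u)\nabla_uG-V(v)\nabla_vG=v-u. \tag{3}
$$
Write $V'(u)[\zeta]$ for the derivative of $V$ in direction $\zeta$. By symmetry of $\nabla^3\Lambda$,
$$
V'(u)[V(u)\xi]\,\eta\quad\text{is symmetric in }\xi,\eta. \tag{4}
$$

**The symmetry algebra.** Let
$$
\mathfrak h=\{A:\ (Au)^\top\nabla_uG=(A^\top v)^\top\nabla_vG\text{ near }(0,0)\}.
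$$
This is a Lie algebra of matrices. It is closed under transposition because $G$ is symmetric. For $A\in\mathfrak h$ and $g=e^A$, the definition and (2) give
$$
G(gu,g^{-\top}v)=G(u,v),\qquad W(gu)=gW(u)g^\top. \tag{5}
$$

**Splitting.** Given a subspace $E$, let $\Pi$ be the orthogonal projection onto it. Subscripts $1$ and $2$ denote components in $E$ and $E^\perp$. Put $\Lambda_2=\Lambda(0,\cdot)$. We say that $\Lambda$ *splits along* a germ $\kappa$ on $E$ if, for some $b\in E^\perp$,
$$
\Lambda(x_1,x_2)=\kappa(x_1)+\Lambda_2(x_2+\kappa(x_1)b). \tag{6}
$$
For a cumulant generating function, (6) is equivalent to (1), by uniqueness of Laplace transforms in $x_2$.

Splitting is transitive. Indeed, if also $\kappa(t,y)=\kappa_0(t)+\kappa(0,y+\kappa_0(t)b_0)$, then
$$
\Lambda(t,y,x_2)=\kappa_0(t)+\Lambda\big(0,\ y+\kappa_0(t)b_0,\ x_2+\kappa_0(t)b\big).
$$

Under (6), put $\bar x=x_2+\kappa(x_1)b$ and $\gamma=\Gamma_\kappa(x_1,y_1)$, where $\Gamma_\kappa$ is the kernel of $\kappa$. Then
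$$
\Gamma(x,y)=\gamma+\Lambda_2(\bar x+\bar y+\gamma b)-\Lambda_2(\bar x)-\Lambda_2(\bar y). \tag{7}
$$

**Lemma A.1.** *Suppose $\Pi\in\mathfrak h$, and suppose there is $b\in E^\perp$ with $S_\eta\xi=(b^\top\eta)\xi$ for all $\xi\in E$, $\eta\in E^\perp$. Then (6) holds for a germ $\kappa$ whose variance function is a polynomial of degree at most two. Its kernel $G_\kappa$ in mean coordinates satisfies*
$$
G((u_1,0),(v_1,0))=G_\kappa(u_1,v_1)+\Lambda_2\big(G_\kappa(u_1,v_1)b\big). \tag{8}
$$

*Proof.* By (5), the blocks $W_{11}$, $W_{21}$ and $W_{22}$ are homogeneous in $u_1$ of degrees $2$, $1$ and $0$. Together with the hypothesis on $S$, this shows that $V_{22}$ depends only on $u_2$. Since $W(u)=O(\|u\|^2)$, it also gives $V_{21}(u_1,0)=bu_1^\top$.

Let $\theta_2=(\nabla\Lambda_2)^{-1}$, whose Jacobian is $V_{22}^{-1}$. For fixed $x_1$, the map $x_2\mapsto\theta_2(\mu_2(x_1,x_2))$ has Jacobian $I$. It therefore equals $x_2+q(x_1)$ for an analytic $q$ with $q(0)=0$. Integrating in $x_2$ gives
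$$
\Lambda(x)=\kappa(x_1)+\Lambda_2(x_2+q(x_1)),\qquad \kappa(0)=0.
$$
At $x_2=-q(x_1)$ we have
$$
u_2=0,\qquad u_1=\nabla\kappa(x_1),\qquad V_{21}=q'(x_1),\qquad V_{11}=\nabla^2\kappa+q'^\top q'.
$$
Thus $q'=b\nabla\kappa^\top$, and so $q=\kappa b$. Moreover $\nabla^2\kappa=V_{11}(u_1,0)-\|b\|^2u_1u_1^\top$, which has degree at most two in $u_1$. Equation (8) is (7) with $\bar x=\bar y=0$. ∎

**Prolongations.** For a Lie algebra $\mathfrak g\subseteq\mathfrak{gl}(E)$, let $\mathfrak g^{(k)}$ be the space of symmetric $(k+1)$-linear maps $F:E^{k+1}\to E$ such that $F(\xi_1,\dots,\xi_k,\cdot)\in\mathfrak g$ for all $\xi_1,\dots,\xi_k$. This construction commutes with complexification. We use the following classical result; see Theorem 1.1, Section 3.1 and Proposition 3.4 in the arXiv version of Fu and Hwang (2012).

**Theorem A.2 (Cartan; Kobayashi and Nagano).** *Let $E$ be a finite-dimensional complex vector space, and let $\mathfrak g\subseteq\mathfrak{gl}(E)$ be irreducible with $\mathfrak g^{(1)}\ne0$. Then one of the following holds.*

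- *(a) $\mathfrak g$ is $\mathfrak{gl}(E)$, $\mathfrak{sl}(E)$, $\mathfrak{sp}(E)$ or $\mathfrak{sp}(E)\oplus\mathbb CI$.*
- *(b) $\mathfrak g$ is the complexified isotropy algebra of an irreducible compact Hermitian symmetric space other than projective space. In this case $I\in\mathfrak g$, $\dim\mathfrak g^{(1)}=\dim E$ and $\mathfrak g^{(2)}=0$.*

In case (a), every invariant polynomial of one vector and one covector is a polynomial in their pairing (Weyl, 1939).

### A.2 Proof of Theorem 2.1

We prove the theorem together with the additional statement
$$
T_\xi\in\mathfrak h\quad\text{for every }\xi. \tag{9}
$$

**Step 1: a local analytic correspondence.** Let $\mathcal R$ be the compact set of limit points of the sequence $(z_i,\tilde z_i)$. Its first projection $\mathcal Z$ has positive measure. By continuity, $\Gamma(x,y)=\tilde\Gamma(\tilde x,\tilde y)$ whenever $(y,\tilde y)\in\mathcal R$ and $(x,\tilde x)$ is in $\mathcal R$ or is a term of the sequence.

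Fix $(x_0,\tilde x_0)\in\mathcal R$. The set $\mu(x_0+\mathcal Z)$ has positive measure. We can therefore choose $(y_l,\tilde y_l)\in\mathcal R$, $l\le d$, such that the vectors $\mu(x_0+y_l)-\mu(x_0)$ are linearly independent. The map $H=(\Gamma(\cdot,y_l))_{l\le d}$ is then invertible near $x_0$. Define $\tilde H$ in the same way. Near $(x_0,\tilde x_0)$, every point of $\mathcal R$ satisfies $x=\chi(\tilde x)$, where $\chi=H^{-1}\circ\tilde H$ is analytic on a ball around $\tilde x_0$.

Finitely many such neighborhoods cover $\mathcal R$, and analytic maps send null sets to null sets. In one of these neighborhoods, the second coordinates of the points of $\mathcal R$ therefore have positive measure. On the corresponding ball, analyticity gives
$$
\Gamma(\chi(\tilde x),\chi(\tilde y))=\tilde\Gamma(\tilde x,\tilde y),\qquad \Gamma(z_i,\chi(\tilde y))=\tilde\Gamma(\tilde z_i,\tilde y).
$$
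The mixed second derivative of $\tilde\Gamma$ is positive definite, so $\chi'$ is invertible. Let $\phi$ be a local inverse of $\chi$ on a ball $\mathcal B\subset\mathcal D$.

**Step 2: a unitary map.** For $x\in\mathcal D$, put $L_x=e^{x^\top f-\Lambda(x)}\in L^2(P)$. For every affine function $\ell$,
$$
\langle \ell(f)L_x,L_y\rangle=e^{\Gamma(x,y)}\ell(\mu(x+y)).
$$
By uniqueness of Laplace transforms, the $L_x$ with $x$ in any open set span a dense subspace. Step 1 thus gives a unitary map $U:L^2(\tilde P)\to L^2(P)$ with $U\tilde L_{\phi(x)}=L_x$ for $x\in\mathcal B$. Testing against these vectors shows that $U1=1$ and $U\tilde L_{\tilde z_i}=L_{z_i}$.

Fix $\xi$. Differentiating $U\tilde L_{\phi(x)}=L_x$ shows that
$$
U\big[(\xi^\top\tilde f)\tilde L_{\phi(x)}\big]=\ell_x(f)L_x,\qquad x\in\mathcal B, \tag{10}
$$
for an affine function $\ell_x$. Multiplication by $\xi^\top\tilde f$ is a symmetric operation, so
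$$
\ell_x(\mu(x+y))=\ell_y(\mu(x+y)),\qquad x,y\in\mathcal B. \tag{11}
$$

**Step 3: continuation to the origin.** For $x_0,\dots,x_{d+1}\in\mathcal B$, consider the determinant with rows
$$
\big(1,\ \mu(x_l+y)^\top,\ \ell_{x_l}(\mu(x_l+y))\big).
$$
It is analytic in $y\in\mathcal D$ and vanishes on $\mathcal B$, so it vanishes on $\mathcal D$. Since $\mu(\mathcal B+y)$ is open, each $y\in\mathcal D$ has a unique affine $\ell_y$ satisfying (11) for all $x\in\mathcal B$. By Cramer's rule, $\ell_y$ is analytic in $y$. Hence (11) holds on $\mathcal D\times\mathcal D$.

Taking $y=0$ gives $\ell_x(\mu(x))=\ell_0(\mu(x))$. With (10), this yields
$$
\langle U(\xi^\top\tilde f),L_x\rangle=\langle\ell_x(f)L_x,1\rangle=\langle\ell_0(f),L_x\rangle,\qquad x\in\mathcal B.
$$
So $U\tilde f$ is an affine function of $f$. Both laws are normalized and $U1=1$, so $U\tilde f=Of$ with $O$ orthogonal. Rotate the second representation so that $O=I$. Then $\ell_0(w)=\xi^\top w$. Taking inner products with $L_{z_i}$ proves part 1.

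**Step 4: the remaining ambiguity.** Since $\ell_x-\ell_0$ vanishes at $\mu(x)$, we can write
$$
\ell_x(w)=\xi^\top w+h(x)^\top(w-\mu(x)),\qquad h(0)=0.
$$
Equation (11) becomes
$$
h(x)^\top\nabla_x\Gamma(x,y)=h(y)^\top\nabla_y\Gamma(x,y). \tag{12}
$$
Differentiating in $y$ at $0$ gives $\nabla^2\Lambda(x)h(x)=A\mu(x)$, where $A=h'(0)^\top$. Differentiating this at $x=0$ shows that $A$ is symmetric. In mean coordinates, (12) now says that $A\in\mathfrak h$.

Pair (10) with $\eta^\top f$ and use density again. The result is
$$
U\big[(\xi^\top\tilde f)(\eta^\top\tilde f)\big]=(\xi^\top f)(\eta^\top f)+\eta^\top Af .
$$
Its inner product with $\zeta^\top f$ gives $A=T_\xi$, which proves (9). Its inner product with $L_{z_i}$ proves part 2.

If $T=0$, then $h=0$ for every $\xi$, so $\ell_x(f)=\xi^\top f$ in (10). Suppose $U[p(\tilde f)]=p(f)$ for a polynomial $p$. Pairing (10) with $p(f)$ shows that the same holds for the polynomial $(\xi^\top f)p(f)$. By induction it holds for all polynomials. Thus $P$ and $\tilde P$ have the same moments, and they are equal because they have exponential moments. Finally, $\tilde z_i=z_i$ because $\mu$ is injective. ∎

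### A.3 Proof of Theorem 2.3, part 1

Suppose some graph-equivalent representation is not a rotation. By Theorem 2.1 and (9), there is a symmetric tensor $T\ne0$ with $T_\xi\in\mathfrak h$ for all $\xi$. We show that $\Lambda$ splits along a Meixner or Wishart exponent.

**Step 1: an irreducible block.** Since $\mathfrak h$ is closed under transposition, $\mathbb R^d$ is an orthogonal sum of irreducible $\mathfrak h$-invariant subspaces. The tensor $T$ vanishes whenever two of its arguments lie in different summands. Choose a summand $E$ on which $T\ne0$, and put
$$
\mathfrak n=\{A\in\mathfrak h:AE^\perp=0\}.
$$
This is an ideal closed under transposition, and it contains $T_\xi$ for $\xi\in E$. Viewed as a subalgebra of $\mathfrak{gl}(E)$, it has $\mathfrak n^{(1)}\ne0$.

Let $\mathcal C$ be the algebra of matrices on $E$ that commute with $\mathfrak n$. It is closed under transposition. We claim that $\mathcal C=\mathbb RI$.

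The Frobenius complement of $\mathfrak n$ in $\mathfrak h$ is also an ideal, so it commutes with $\mathfrak n$. Hence $\mathfrak h|_E\subseteq\mathfrak n+\mathcal C$. Let $J\in\mathcal C$ be skew-symmetric. Moving $J$ from one argument of $T|_E$ to another changes the sign, and three such moves give $T(J\cdot,\cdot,\cdot)=0$ on $E$. The common kernel $E_0$ of all such $J$ therefore contains the ranges of the $T_\xi$, $\xi\in E$, and is nonzero.

The space $E_0$ is invariant under $\mathfrak n$ and under the skew-symmetric elements of $\mathcal C$. It is also invariant under each symmetric $Q\in\mathcal C$, because $JQ+QJ$ is skew-symmetric. Thus it is $\mathfrak h$-invariant, and $E_0=E$.

It follows that $\mathcal C$ consists of symmetric matrices, so it is commutative. Its elements then commute with $\mathfrak h|_E$ and are scalar by irreducibility. This proves the claim.

The complexification of $\mathfrak n$ is closed under adjoints and has scalar commutant, so it is irreducible. Apply Theorem A.2. In case (a), $G$ depends on $(u_1,v_1)$ only through $u_1^\top v_1$. In case (b), $\mathfrak n$ contains the identity of $E$. In both cases $\Pi\in\mathfrak h$.

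**Step 2: splitting off the block.** Give $u_1$ weight $1$, $v_1$ weight $-1$, and $u_2,v_2$ weight $0$. Since $\Pi\in\mathfrak h$, all monomials of $G$ have weight zero. The blocks of $W$ have the homogeneity noted in Lemma A.1.

Pair (3) with $\eta\in E^\perp$ and collect the terms of weight $-1$:
$$
S(\eta,u_2,\nabla_{u_1}G)=S(\eta,v_1,\nabla_{v_2}G).
$$
This says that $\Pi S_\eta(I-\Pi)\in\mathfrak h$. Every element of $\mathfrak h$ preserves $E^\perp$, so this matrix is zero. Hence $S_\eta$ preserves $E$. Let $B_\eta$ be its restriction to $E$.

The terms of weight $-1$ in the $E$-component of (3) are
$$
B_{u_2}\nabla_{u_1}G-B_{\nabla_{v_2}G}\,v_1=v_1-\nabla_{u_1}G+\Pi W(v)\nabla_vG .
$$
Replace $(u,v)$ by $(gu,g^{-\top}v)$, where $g=e^A$ and $A\in\mathfrak n$. By (5), the right side is multiplied by $g^{-\top}$. Put $B^*_\eta=g^\top B_\eta g^{-\top}-B_\eta$. Comparing the left sides gives
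$$
B^*_{u_2}\nabla_{u_1}G=B^*_{\nabla_{v_2}G}\,v_1 .
$$
For each $\xi\in E$, this says that the linear map $u\mapsto(B^*_{u_2})^\top\xi$ belongs to $\mathfrak h$. That map kills $E$ and sends $E^\perp$ into $E$, so it is zero. Thus $B_\eta$ commutes with $\mathfrak n$. By Step 1, $B_\eta=(b^\top\eta)I$ for some $b\in E^\perp$.

Lemma A.1 shows that $\Lambda$ splits along a germ $\kappa$ on $E$. The map $t\mapsto t+\Lambda_2(tb)$ is invertible near zero. By (8), the symmetry algebra of $\kappa$ therefore contains $\mathfrak n$.

By transitivity, it suffices to split $\kappa$. From now on $G,V,S,W$ and $\mathfrak h$ refer to $\kappa$. Then $I\in\mathfrak h$, the function $W$ is homogeneous quadratic, and Theorem A.2 applies to the complexification of $\mathfrak h$.

**Step 3: case (a) gives a Meixner exponent.** Here $G$ is a function of $u^\top v$. Hence $\mathfrak h=\mathfrak{gl}(E)$, and $W(u)=c\,uu^\top$ by (2). The part of (4) that is linear in $u$ reads
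$$
S_\xi S_\eta-S_\eta S_\xi=c(\xi\eta^\top-\eta\xi^\top).
$$
We claim that some unit vector $w$ satisfies $S_\eta w\in\mathbb Rw$ for all $\eta\perp w$.

If $c=0$, take a common eigenvector of the commuting symmetric matrices $S_\xi$. If $c\ne0$, the matrices
$$
X_\xi=\begin{pmatrix}0&-c\,\xi^\top\\ \xi&S_\xi\end{pmatrix}
$$
commute on $\mathbb R\oplus E$. They have a common invariant real plane: triangularize them if all joint eigenvalues are real, and otherwise take the real and imaginary parts of a common eigenvector with a nonreal eigenvalue.

This plane contains a vector $(0,w)$ with $\|w\|=1$. It is not contained in $0\oplus E$, because $X_w(0,w)$ has first coordinate $-c$. So it meets $0\oplus E$ exactly in $\mathbb R(0,w)$. For $\eta\perp w$ we have $X_\eta(0,w)=(0,S_\eta w)$, and the claim follows.

Lemma A.1, applied to the line $\mathbb Rw$, splits $\kappa$ along a scalar germ with quadratic variance function. This germ is a Meixner exponent.

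**Step 4: case (b) gives a Wishart exponent.** Let $W(\cdot,\cdot)$ be the symmetric bilinear map with $W(u,u)=W(u)$. By (2) and symmetry of $G$,
$$
\xi^\top W(u,v)\eta=u^\top W(\xi,\eta)v. \tag{13}
$$
The weight-zero part of (3) says that $S_\xi\in\mathfrak h$ for all $\xi$. The parts of weights $-1$ and $1$ are $D_\xi^-G=\xi^\top v$ and $D_\eta^+G=-\eta^\top u$, where
$$
D_\xi^-=\xi^\top\nabla_u-(W(v)\xi)^\top\nabla_v,\qquad D_\eta^+=(W(u)\eta)^\top\nabla_u-\eta^\top\nabla_v .
$$
The commutator of these operators annihilates $G$:
$$
(W(u,\xi)\eta)^\top\nabla_uG=(W(v,\eta)\xi)^\top\nabla_vG.
$$
By (13), this means that $u\mapsto W(u,\xi)\eta$ belongs to $\mathfrak h$. Hence
$$
\iota:\eta\mapsto W(\cdot,\cdot)\eta
$$
maps $E$ into $\mathfrak h^{(1)}$.

By (5), the kernel of $\iota$ is $\mathfrak h$-invariant. If it were all of $E$, then $\nabla_uG=v$, so $G=u^\top v$ and we would be in case (a). Thus $\iota$ is injective. Since $\dim\mathfrak h^{(1)}=\dim E$, it is bijective.

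In particular $S_uv=2W(u,v)a$ for some $a\in E$. By (13), $S_u=2W(u,a)$. Therefore
$$
V(u)=\Delta+W(a+u),\qquad \Delta=I-W(a).
$$
Identity (4) is polynomial in $t=a+u$. Its linear part says that $W(t,\Delta\xi)\eta$ is symmetric in $\xi,\eta$. By (13), the map $(\xi,\eta,\zeta)\mapsto W(\eta,\zeta)\Delta\xi$ is fully symmetric. It thus lies in $\mathfrak h^{(2)}=0$, and injectivity of $\iota$ gives $\Delta=0$.

It remains to identify $V(u)=W(a+u)$. This is the homogeneous case studied by Casalis (1991), and we give a direct argument. Put $M_\xi=W(\xi,a)=S_\xi/2$ and $\xi\circ\eta=M_\xi\eta$. This product is commutative with unit $a$, and each $M_\xi$ is a symmetric element of $\mathfrak h$. Differentiating (5) gives
$$
2W(\xi\circ u,u)=M_\xi W(u)+W(u)M_\xi. \tag{14}
$$
Polarizing (14) at $(u,a)$ gives
$$
W(u,\xi)=M_uM_\xi+M_\xi M_u-M_{u\circ\xi}.
$$
Now set $\xi=u$ in (14) and apply both sides to $u$. The result is $u^2\circ u^2=u\circ u^3$. Its derivative is
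$$
4M_{u^2}M_u=M_{u^3}+M_uM_{u^2}+2M_u^3 .
$$
Taking skew-symmetric parts gives $M_uM_{u^2}=M_{u^2}M_u$, which is the Jordan identity.

So $E$ is a Euclidean Jordan algebra with quadratic representation $W(u)=2M_u^2-M_{u^2}$. We use three standard facts (Faraut and Korányi, 1994, Chapters II–III):

- $E$ is an orthogonal sum of simple ideals.
- On each ideal the inner product is $p\operatorname{tr}(x\circ y)$ for some $p>0$.
- For this inner product, $p\log\det x$ has gradient $x^{-1}$, and $x\mapsto x^{-1}$ has derivative $-W(x^{-1})$.

On each ideal, the Wishart exponent therefore has gradient $u=(a-x)^{-1}-a$ and Hessian $W(a+u)$. Since the variance function determines the germ, $\kappa$ is the sum of these exponents. It splits along any one of them. ∎

### A.4 Proof of Theorem 2.3, part 2

Suppose (1) holds. Then $\tau=1+b^\top f_\perp$ is nonnegative, since $\tau I$ is a conditional covariance, and $\mathbb E\tau=1$. Let $\mathcal J$ be the open domain of $\kappa$. In the Meixner case this is the maximal interval of existence of the differential equation. In the Wishart case it is the set where $a-x$ lies in the open positive cone. Formula (6) holds for $x_1\in\mathcal J$, and
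$$
\Theta=\{x:x_1\in\mathcal J,\ x_2+\kappa(x_1)b\in\Theta_2\},
$$
where $\Theta_2$ is the open domain of $\Lambda_2$.

We first construct an exponent $\tilde\kappa$ and a non-affine analytic map $\psi$ such that
$$
\Gamma_{\tilde\kappa}(\psi(x),\psi(y))=\Gamma_\kappa(x,y). \tag{15}
$$
The map $\psi$ will be defined on a connected neighborhood of the closure of $\{\Pi z_i\}$, with values in $\tilde{\mathcal J}/2$.

**Meixner case.** Near zero,
$$
\Gamma_\kappa(x,y)=-c^{-1}\log\{1-c\,\kappa'(x)\kappa'(y)\},
$$
read as $\kappa'(x)\kappa'(y)$ when $c=0$. Indeed, both sides vanish at $y=0$, and $\partial_x-\partial_y$ sends both to $\kappa'(y)-\kappa'(x)$.

Take $\tilde\kappa=\kappa_{\tilde s,c}$ with $\tilde s\ne s$, and put $\psi=(\tilde\kappa')^{-1}\circ\kappa'$. Fix a compact interval in $\mathcal J/2$ whose interior contains zero and the closure of $\{\Pi z_i\}$. Solutions of the differential equation depend continuously on $s$. For $\tilde s$ close to $s$, the map $\psi$ is therefore defined on this interval and takes values in $\tilde{\mathcal J}/2$. Equation (15) holds near zero and hence on the whole interval. Also $\psi''(0)=s-\tilde s\ne0$.

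**Wishart case.** Take $\tilde\kappa=\kappa$ and $\psi(x)=\frac12\{a-(a-2x)^{-1}\}$, which maps $\mathcal J/2$ to itself. With $r=a-2x$ and $t=a-2y$,
$$
\Gamma_\kappa(x,y)=-p\log\frac{\det\{(r+t)/2\}}{\det\{(a+r)/2\}\det\{(a+t)/2\}} .
$$
The map $\psi$ replaces $r$ and $t$ by their inverses. The standard identity $\det(r^{-1}+t^{-1})=\det(r+t)/(\det r\det t)$ gives (15).

**The new representation.** In both cases $\tau\tilde\kappa$ is a cumulant generating function whenever $\tau\kappa$ is. Define $\tilde P$ by keeping the law of $f_\perp$ and replacing $\kappa$ by $\tilde\kappa$ in (1). This law is normalized. Put
$$
\tilde z_i=\Phi(z_i),\qquad \Phi(x)=\big(\psi(x_1),\ x_2+\{\kappa(x_1)-\tilde\kappa(\psi(x_1))\}b\big).
$$
This change preserves $\bar x$, $\bar y$ and $\gamma$ in (7). In particular it preserves $2\bar x+\Gamma_\kappa(x_1,x_1)b=2x_2+\kappa(2x_1)b$. Hence the $\tilde z_i$ lie in a compact subset of $\tilde{\mathcal D}$, and (7) shows that the representations are graph-equivalent.

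If $(\tilde z_i)$ were an affine image of $(z_i)$, then $\psi(x_1)$ would agree with an affine function on a set of positive measure. It would then be affine, a contradiction. ∎

### A.5 Proof of Corollary 3.1

**Part 1.** If $K=d+1$, the indicators $I_1,\dots,I_K$ of the atoms are affine functions of $f$. Given $I_3,\dots,I_K$, the variable $I_1$ is binomial with $1-I_3-\dots-I_K$ trials and a fixed success probability. So $P$ is exceptional.

Conversely, an exceptional law with finite support must have a binomial block. In suitable affine coordinates its atoms are the points $(j,y)$ with $j=0,\dots,r(y)$, where $y$ ranges over the support of $f_\perp$. If the differences are distinct, exactly one $y$ has $r(y)=1$, and all others have $r(y)=0$. Then $K-1$ atoms lie on the hyperplane $j=0$, so $K\le d+1$.

**Part 3.** Full support and $1+b^\top f_\perp\ge0$ force $b=0$. Thus $f_E$ is independent of $f_\perp$ and has support $E$. Among the listed laws, only the Gaussian and generalized hyperbolic secant laws have full support. The converse is immediate.

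**Part 2.** Here $\Lambda$ is finite everywhere, which excludes the hyperbolic secant case in part 3. If $w^\top f$ is Gaussian, then $t\mapsto\log\sum_k\pi_ke^{tw^\top m_k}$ is a quadratic polynomial of at most linear growth. Hence all $w^\top m_k$ are equal.

Conversely, suppose they are equal for a unit vector $w$. Normalization gives $w^\top m_k=0$ and $\Sigma w=w$. Thus $w^\top f$ is an independent Gaussian coordinate.

Finally, for a Gaussian mixture of this form, $\nabla^2\Lambda$ is bounded above and bounded below by $\Sigma$. So $V$ is bounded and analytic on $\mathbb R^d$. If $\tilde P$ is another such mixture, part 2 of Theorem 2.1 extends to $\tilde V(u)-V(u)=T_u$ for all $u$. Boundedness forces $T=0$, and part 3 of that theorem applies. ∎

### A.6 Proof of Theorem 3.2

The set $\mathcal P$ is weakly compact. By uniform integrability, $\Gamma_Q(x,y)$ and $\mu_Q(x)$ are jointly continuous for $Q\in\mathcal P$ and $\|x\|,\|y\|\le C$. In particular, a minimizer exists.

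**Step 1: the fitted kernel converges.** Put $A_{ii'}=e^{\Gamma(z_i,z_{i'})}$, and let $\hat A$ be its fitted counterpart. Both are Gram matrices of vectors $L_x$ with squared norm at most $M$. Minimality gives
$$
\sum_{i\ne i'}(\hat A_{ii'}-A_{ii'})^2\le2\sum_{i\ne i'}(Y_{ii'}-A_{ii'})(\hat A_{ii'}-A_{ii'}). \tag{16}
$$
Let $Y^0_{ii'}=N_{ii'}/(mp_ip_{i'})$. Since $0\le e^t-\sigma(t)\le e^{2t}$, we have $p_i\asymp\rho$ and $\mathbb EY^0_{ii'}=A_{ii'}+O(\rho)$ uniformly. Since $m\rho/\log n\to\infty$, Chernoff's bound gives $\max_i|N_i/(mp_i)-1|=o_{\mathbb P}(1)$. Hence $\sum_{i\ne i'}|Y_{ii'}-Y^0_{ii'}|=o_{\mathbb P}(n^2)$.

We now use Grothendieck's inequality, as Guédon and Vershynin (2016) do for sparse networks. It bounds the right side of (16) by $o_{\mathbb P}(n^2)+O(\Xi/(m\rho^2))$, where
$$
\Xi=\max_{s,t\in\{\pm1\}^n}\Big|\sum_{i\ne i'}(N_{ii'}-\mathbb EN_{ii'})s_it_{i'}\Big|.
$$
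For fixed $s,t$, this is a centered sum of $m$ independent terms. Before centering, the $j$th term is bounded by $|e_j|^2$.

Put $k=n\rho\ge1$. Given $f_j$, the size $|e_j|$ is a sum of independent indicators with mean $O(ke^{C\|f_j\|})$. Hence $\mathbb E|e_j|^3=O(k^3)$. Truncate at $|e_j|\le rk$. The discarded terms contribute $O(mk^2/r)$ to $\mathbb E\Xi$. By Hoeffding's inequality and a maximum over $4^n$ choices, the remaining terms contribute $O(r^2k^2\sqrt{mn})$.

Taking $r=(m/n)^{1/6}$ gives $\mathbb E\Xi=o(mk^2)$. The diagonal entries of $A$ and $\hat A$ are bounded, so
$$
n^{-2}\|\hat A-A\|_F^2\xrightarrow{\ \mathbb P\ }0. \tag{17}
$$

**Step 2: identification of the limit.** Every subsequence has a further subsequence on which (17) holds almost surely. Fix such an outcome. By compactness, every subsequence of this one has a further subsequence along which $\hat P$ converges to some $\tilde P$ and the empirical law of $(z_i,\hat z_i)$ converges to some $\lambda$.

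By (17) and continuity, $\Gamma(x,y)=\tilde\Gamma(\tilde x,\tilde y)$ for all $(x,\tilde x),(y,\tilde y)\in\operatorname{supp}\lambda$. Choose a sequence in $\operatorname{supp}\lambda$ whose limit points fill this support. It defines two graph-equivalent representations, and the first is rich by assumption.

Theorem 2.1 gives an orthogonal $O$ with $O\tilde\mu(\tilde x)=\mu(x)$ on $\operatorname{supp}\lambda$. If $P$ is not exceptional, Theorem 2.3 allows $O$ to be chosen so that also $O\tilde x=x$ there and $O$ maps $\tilde P$ to $P$. The stated losses, with weak convergence measured by any metric for it, therefore tend to zero along this subsequence. Choosing $O_n$ to minimize their sum completes the proof. ∎
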